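\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\MDS}{\operatorname{MDS}}
\newcommand{\GZP}{\operatorname{GZP}}
\newcommand{\LDMDS}{\operatorname{LD-MDS}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof that Generic Reed-Solomon Codes\\ Achieve List-decoding Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

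\begin{document}
\maketitle

\begin{abstract}
Brakensiek, Gopi and Makam~\cite{BGM23} proved that a Reed-Solomon code of rate $R$ whose evaluation points are independent variables is average-radius list-decodable from radius $\frac{L}{L+1}(1-R)$ with list size $L$. Their proof, like its later simplifications, is a combinatorial reduction to the GM-MDS theorem for the dual code.

We give a direct proof of about one page, for every $L$ and in every characteristic. It is a single induction, in which the polynomials of a list are grouped by their leading coefficients in one evaluation point, and it uses no outside results. We then recover the bound of~\cite{BGM23} for random Reed-Solomon codes over exponentially large fields. The GM-MDS theorem for generic Reed-Solomon codes becomes a corollary.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

In an MDS code of length $n$ and dimension $k$, the distances from any word to two distinct codewords add up to more than $n-k$. List decoding asks the corresponding question about $L+1$ codewords. Let $\wt$ denote Hamming weight.

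\begin{definition}
A linear code $C\subseteq\F^n$ is \emph{$(\rho,L)$-average-radius list-decodable} if
$\sum_{i=0}^L\wt(c_i-y)>(L+1)\rho n$ for all $y\in\F^n$ and all distinct $c_0,\dots,c_L\in C$.
\end{definition}

Such a code is in particular \emph{$(\rho,L)$-list decodable}, meaning that no ball of radius $\rho n$ contains $L+1$ codewords. At rate $R=k/n$, the radius to aim for is the generalized Singleton bound $\rho=\frac{L}{L+1}(1-R)$ of \cite{ST20,Rot22}. Following~\cite{BGM23}, we call a code $\LDMDS(L)$ if it is $(\rho,L)$-average-radius list-decodable for this $\rho$, and $\LDMDS(\le L)$ if it is $\LDMDS(t)$ for $t=1,\dots,L$.

\subsection{List-decoding Reed-Solomon Codes}

\begin{definition}
Let $\F$ be a field, let $\alpha_1,\dots,\alpha_n$ be independent variables, and put $\K=\F(\alpha_1,\dots,\alpha_n)$. For $1\le k\le n$, the \emph{generic $[n,k]$-Reed-Solomon code} over $\F$ is
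\[
\{(f(\alpha_1),\dots,f(\alpha_n)) : f\in\K[X],\ \deg f<k\}\subseteq\K^n .
\]
\end{definition}

Our purpose is to give a simple proof of the main result of Brakensiek, Gopi and Makam, which settled a conjecture of Shangguan and Tamo~\cite{ST20}.

\begin{theorem}[\cite{BGM23}]\label{thm:main}
Let $C$ be the generic $[n,k]$-Reed-Solomon code over any field, and let $R=k/n$. For every $L\ge1$, the code $C$ is $(\rho,L)$-average-radius list-decodable, and hence $(\rho,L)$-list decodable, with
\[
\rho=1-R-\frac{1-R}{L+1}.
\]
\end{theorem}

Thus radius $1-R-\eps$, which is within $\eps$ of capacity, is reached once $L\ge(1-R-\eps)/\eps$. We also obtain the version for finite fields, with the original constant.

\begin{theorem}[\cite{BGM23}]\label{thm:random}
Let $1\le k\le n$, $L\ge1$ and $c=2Ln^2\binom{n}{\le n-k}^{L+1}$. Choose $a_1,\dots,a_n\in\F_q$ uniformly and independently. With probability at least $1-c/q$, these points are distinct and the $[n,k]$-Reed-Solomon code on them is $\LDMDS(\le L)$.
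\end{theorem}

Conditioning on distinctness can only raise this probability, so the bound also holds for a uniformly random tuple of distinct points.

\subsubsection{Previous Work}

Shangguan and Tamo~\cite{ST20} proved their conjecture for $L=2,3$. The proof for all $L$ in~\cite{BGM23} passes to the dual code and shows that three notions of higher order MDS code are equivalent. It uses a generalization of Hall's theorem and a formula for the dimension of a generic intersection of subspaces. The algebraic difficulty is then handled by the GM-MDS theorem on zero patterns of generator matrices. That theorem was conjectured by Dau, Song and Yuen~\cite{DSY14}, and proved by Lovett~\cite{Lov18} and by Yildiz and Hassibi~\cite{YH18}.

The simplest earlier proof that we know is due to Alrabiah, Guruswami and Li~\cite[Appendix~A]{AGL24}. They shorten the reduction by quoting a theorem on hypergraph orientations, and they also finish with GM-MDS. The recent surveys~\cite{KR26,BG26} rely on GM-MDS as well. Table~\ref{tab:proofs} compares the ingredients.

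\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Combinatorial reduction & Dual code & Algebraic step\\ \hline
\cite{BGM23} & Hall-type theorems, dimension formula & yes & GM-MDS theorem\\ \hline
\cite{AGL24} & hypergraph orientation theorem & yes & GM-MDS theorem\\ \hline
This paper & none & no & one-page induction\\ \hline
\end{tabular}
\caption{Proofs of Theorem~\ref{thm:main}.}
\label{tab:proofs}
\end{table}

Several other methods show that Reed-Solomon codes approach capacity. Levi, Mosheiff and Shagrithaya~\cite{LMS24} compare random Reed-Solomon codes with random linear codes. Over prime fields, \cite{BCPZZ26,Jer26} obtain polynomial list size for arbitrary evaluation points, and Yuan and Zhu~\cite{YZ26} obtain list size $O(1/\eps)$ for explicit ones. These results leave a gap in the radius, so they do not give the exact bound of Theorem~\ref{thm:main}.

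\subsection{An Agreement Inequality}

We prove a form of Theorem~\ref{thm:main} that keeps track of the degree of each polynomial separately. Let $\Lambda_n=\F[\alpha_1,\dots,\alpha_n]$. The \emph{length} of a nonzero $f\in\Lambda_n[X]$ is $\len(f)=1+\deg_Xf$, and $\len(0)=0$.

\begin{definition}
For a finite nonempty set $S\subseteq\Lambda_n[X]$ and $1\le j\le n$, let
\[
w_j(S)=\max_{y\in\Lambda_n}\big|\{f\in S: f(\alpha_j)=y\}\big|-1 .
\]
A value $y$ attaining the maximum is \emph{most frequent} at $\alpha_j$. Put
\[
w(S)=\sum_{j=1}^n w_j(S),\qquad D(S)=\sum_{f\in S}\len(f)-\min_{f\in S}\len(f).
\]
\end{definition}

Both $w$ and $D$ vanish on singletons. For larger sets there is a strict inequality.

\begin{theorem}[Agreement inequality]\label{thm:agree}
Let $\F$ be any field and $n\ge0$. Every finite set $S\subseteq\Lambda_n[X]$ with $|S|\ge2$ satisfies $w(S)<D(S)$.
\end{theorem}

For $S=\{0,f\}$, this says that $f$ has at most $\deg_X f$ roots among the $\alpha_j$. For $L+1$ polynomials of degree less than $k$, it gives $w(S)<Lk$, and Theorem~\ref{thm:main} follows at once.

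\subsection{Proof Overview}

After a translation, and after discarding polynomials that contribute nothing, $S$ contains $0$ and the value $0$ is most frequent at some point, say $\alpha_n$. We replace each $f\in S$ by its coefficient $\bar f$ at the highest power of $\alpha_n$ occurring in $S$. Agreements at the other points survive. Those at $\alpha_n$ are lost, and there are two ways to pay for them.

\paragraph{A polynomial that stays separate gets shorter.} If $f\ne0$ vanishes at $\alpha_n$, then $\bar f$ is shorter than $f$. This pays for its lost agreement. For example, when $n=3$,
\[
\{0,\ (\alpha_2-\alpha_3)(X-\alpha_1),\ (\alpha_2-\alpha_1)(X-\alpha_3)\}
\quad\text{becomes}\quad
\{0,\ \alpha_1-X,\ \alpha_1-\alpha_2\},
\]
and $(w,D)$ goes from $(3,4)$ to $(2,3)$.

\paragraph{Polynomials that merge form a smaller list.} If several polynomials have the same $\bar f$, we apply the induction hypothesis to that group. This accounts for all but one of its members that vanish at $\alpha_n$. The strictness of the inequality pays for the last one.

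\paragraph{Origin of the ideas.} The closest earlier argument is Lovett's proof of GM-MDS~\cite{Lov18}, and the proof in~\cite{YH18} is similar in spirit. Lovett allows multiple roots at one distinguished point, contracts tight subfamilies of a set system, and merges other evaluation points into the distinguished one \cite[Lemmas~2.4 and~2.5]{Lov18}. Taking leading coefficients is such a merge, with the distinguished point at infinity, and our groups play the role of his tight subfamilies. The weight $w$ and its splitting along a partition are also standard~\cite{ST20,GLSTW21,AGL24}. What is new here is to apply the degeneration to the list itself. The list then supplies its own partition, and no system of Hall-type inequalities has to be set up or maintained.

\subsection{Further Applications and Connections}

We recover several other known results. Theorem~\ref{thm:agree} immediately gives the full-rank statement behind the field size improvements of~\cite{GZ23,AGL24} (Corollary~\ref{cor:rank}). Its proof also applies to any space of polynomials evaluated at generic points, a generalization due to Brakensiek, Dhar and Gopi~\cite{BDG24} (Theorem~\ref{thm:poly}). Finally, the equivalence of higher order MDS codes from~\cite{BGM23} is of independent interest, although Theorem~\ref{thm:main} no longer needs it. We include a short proof of it and deduce GM-MDS for generic Reed-Solomon codes.

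\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$ and $\binom{n}{\le m}=\sum_{i=0}^m\binom ni$. The expression $f(\alpha_j)$ always denotes the substitution $X=\alpha_j$; the coefficients of $f$ may themselves involve $\alpha_j$.

\subsection*{Organization}

Section~\ref{sec:proof} contains the entire proof of Theorems~\ref{thm:agree} and~\ref{thm:main}. Section~\ref{sec:apps} proves Theorem~\ref{thm:random} and the first two applications above. Appendix~\ref{sec:equiv} treats higher order MDS codes.

\section{The Agreement Inequality: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Leading Coefficients}

Given $n\ge1$ and $e\ge0$, let a bar denote the coefficient of $\alpha_n^e$. Thus $f\mapsto\bar f$ maps $\Lambda_n[X]$ to $\Lambda_{n-1}[X]$.

\begin{lemma}\label{lem:lead}
Suppose $f\in\Lambda_n[X]$ has degree at most $e$ in $\alpha_n$.
\begin{enumerate}
\item[(a)] For $j<n$, we have $\bar f(\alpha_j)=\overline{f(\alpha_j)}$.
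\item[(b)] We have $\len(\bar f)\le\len(f)$, with strict inequality if $f\ne0$ and $f(\alpha_n)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $f=\sum_{i=0}^d b_iX^i$ with $b_d\neq0$. Then $\bar f=\sum_{i=0}^d\bar b_iX^i$, which gives (a) and the weak inequality in (b). The coefficient of $\alpha_n^{e+d}$ in $f(\alpha_n)$ is $\bar b_d$, so $f(\alpha_n)=0$ forces $\bar b_d=0$.
\end{proof}

\subsection{The Induction}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
We induct on $n+|S|$. Subtracting a shortest member of $S$ from every member preserves $w(S)$ and does not increase $D(S)$. So we may assume that $0\in S$, and then $D(S)=\sum_{f\in S}\len(f)$.

Suppose that the value $0$ is not most frequent at any $\alpha_j$; this includes the case $n=0$. Then
\[
w(S)=w(S\setminus\{0\})\le D(S\setminus\{0\})<D(S),
\]
where the middle step holds by induction, or trivially if $S\setminus\{0\}$ is a singleton.

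Otherwise, rename the variables so that $0$ is most frequent at $\alpha_n$. Let $e$ be the largest degree in $\alpha_n$ of a member of $S$, and put
\[
\bar S=\{\bar f:f\in S\}\subseteq\Lambda_{n-1}[X],\qquad S_g=\{f\in S:\bar f=g\}\quad(g\in\bar S).
\]
The set $\bar S$ contains $0$ and a nonzero polynomial, so each $S_g$ is smaller than $S$. The induction hypothesis therefore applies to $\bar S$, and to every $S_g$ that is not a singleton.

Fix $j<n$, and let $E\subseteq S$ be a largest subset with a common value at $\alpha_j$. By Lemma~\ref{lem:lead}(a), its image $\bar E$ also has a common value at $\alpha_j$. Hence
\begin{equation}\label{eq:split}
w_j(S)=(|\bar E|-1)+\sum_{g\in\bar E}(|E\cap S_g|-1)\le w_j(\bar S)+\sum_{g\in\bar S}w_j(S_g).
\end{equation}
For the last point, let $z_g$ count the nonzero $f\in S_g$ with $f(\alpha_n)=0$. Since $0\in S$ and $0$ is most frequent at $\alpha_n$,
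\begin{equation}\label{eq:last}
w_n(S)=\sum_{g\in\bar S}z_g .
\end{equation}

We claim that every $g\in\bar S$ satisfies
\begin{equation}\label{eq:fibre}
\len(g)+z_g+\sum_{j<n}w_j(S_g)\le\sum_{f\in S_g}\len(f).
\end{equation}
If $S_g$ is a singleton, this is Lemma~\ref{lem:lead}(b). If not, then $z_g\le w_n(S_g)+1$ and the induction hypothesis bound the left side by
\[
\len(g)+w(S_g)+1\le\len(g)+D(S_g).
\]
As $\len(g)\le\min_{f\in S_g}\len(f)$ by Lemma~\ref{lem:lead}(b), the claim follows.

Finally, $w(\bar S)<D(\bar S)=\sum_{g\in\bar S}\len(g)$ by induction. Combining this with \eqref{eq:split}, \eqref{eq:last} and then \eqref{eq:fibre}, we obtain
\[
w(S)<\sum_{g\in\bar S}\Big(\len(g)+z_g+\sum_{j<n}w_j(S_g)\Big)\le\sum_{f\in S}\len(f)=D(S).\qedhere
\]
\end{proof}

\subsection{Generic Reed-Solomon Codes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y\in\K^n$, and let $c_0,\dots,c_L$ be distinct codewords. They come from a set $S$ of $L+1$ polynomials of degree less than $k$. Multiplying $y$ and these polynomials by a common denominator, we may assume $S\subseteq\Lambda_n[X]$. Theorem~\ref{thm:agree} gives $w(S)<D(S)\le Lk$. At most $w_j(S)+1$ of the codewords agree with $y$ in position $j$, so
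\[
\sum_{i=0}^L\wt(c_i-y)\ge\sum_{j=1}^n\big(L-w_j(S)\big)>L(n-k)=(L+1)\rho n.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Random Reed-Solomon Codes: Proof of Theorem~\ref{thm:random}}

As in~\cite{ST20,BGM23}, we combine a union bound with the Schwartz-Zippel lemma~\cite{Sch80,Zip79}: a nonzero polynomial of total degree $d$ vanishes at a uniformly random point of $\F_q^n$ with probability at most $d/q$.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The points fail to be distinct with probability at most $\binom n2/q$. If $k=n$, nothing else can fail. So assume $k<n$, and put $N=\binom{n}{\le n-k}\ge n+1$.

Call $(A_0,\dots,A_t)$ a \emph{pattern} if $1\le t\le L$, each $A_i\subseteq[n]$ has size at most $n-k$, and $\sum_i|A_i|\le t(n-k)$. There are at most $\sum_{t=1}^LN^{t+1}\le2N^{L+1}$ patterns. To each we attach the linear system
\begin{equation}\label{eq:system}
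f_i(\alpha_j)=f_{i'}(\alpha_j)\qquad(0\le i<i'\le t,\ \ j\notin A_i\cup A_{i'}),
\end{equation}
where $f_0=0$ and $f_1,\dots,f_t$ are unknown polynomials of degree less than $k$. Its matrix $M(\alpha)$ has $tk$ columns, and entries of degree at most $k-1$.

Suppose that the points $a=(a_1,\dots,a_n)$ are distinct but the code is not $\LDMDS(\le L)$. Take distinct codewords with $\sum_{i=0}^t\wt(c_i-y)\le t(n-k)$ and $t\ge1$ minimal, and translate so that $c_0=0$. No term exceeds $n-k$, since otherwise $t\ge2$ and we could drop that term. So the supports of the $c_i-y$ form a pattern, and its system at $\alpha=a$ has a solution with $f_0,\dots,f_t$ distinct. We bound the probability of this event for a fixed pattern.

Over $\K=\F_q(\alpha_1,\dots,\alpha_n)$, every solution of \eqref{eq:system} has two equal members. Otherwise we would contradict Theorem~\ref{thm:main} by choosing $y$ with $y_j=f_i(\alpha_j)$ whenever $j\notin A_i$. A vector space over an infinite field is not a finite union of proper subspaces. Hence a single pair $i\ne i'$ has $f_i=f_{i'}$ in every solution.

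Append these $k$ equations to $M(\alpha)$ to form $M'(\alpha)$. The two matrices have the same rank $r$. Let $\Delta$ be a nonzero $r\times r$ minor of $M(\alpha)$; its degree is at most $Ln(n-1)$. If $\Delta(a)\ne0$, then $M(a)$ and $M'(a)$ both have rank $r$, so every solution at $\alpha=a$ has $f_i=f_{i'}$ too. The total probability of failure is therefore at most
\[
\frac1q\left(\binom n2+2N^{L+1}Ln(n-1)\right)\le\frac{2Ln^2N^{L+1}}{q}.\qedhere
\]
\end{proof}

\subsection{Full Rank of Reduced Intersection Matrices}

The next statement is \cite[Theorem~2.11]{AGL24}, where it is attributed to~\cite{BGM23}. We phrase it in terms of the kernel of the matrix.

\begin{corollary}\label{cor:rank}
Let $E_1,\dots,E_n\subseteq[t]$. Suppose that every partition $\cP$ of $[t]$ satisfies
\[
\sum_{j=1}^n\max\big(0,\ |\{B\in\cP:B\cap E_j\ne\emptyset\}|-1\big)\ge k(|\cP|-1).
\]
If $f_1,\dots,f_t\in\K[X]$ have degree less than $k$, and $f_i(\alpha_j)=f_{i'}(\alpha_j)$ whenever $i,i'\in E_j$, then $f_1=\dots=f_t$.
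\end{corollary}

\begin{proof}
Clear denominators, let $S=\{f_1,\dots,f_t\}$, and partition $[t]$ according to the polynomial $f_i$. The hypothesis gives $w(S)\ge k(|S|-1)\ge D(S)$. By Theorem~\ref{thm:agree}, $|S|=1$.
\end{proof}

\subsection{Generic Polynomial Codes}

The following is the list-decoding form of the GM-MDS theorem for duals of polynomial codes~\cite{BDG24}. The choice $p_i=X^{q^{i-1}}$ gives the result of~\cite{BGM23} on generic Gabidulin codes in the Hamming metric.

\begin{theorem}\label{thm:poly}
Let $p_1,\dots,p_k\in\F[X_1,\dots,X_m]$ be linearly independent, let $n\ge k$, and let $\alpha_1,\dots,\alpha_n$ be disjoint $m$-tuples of independent variables. The matrix $(p_i(\alpha_j))$ generates an $[n,k]$-code over $\F(\alpha_1,\dots,\alpha_n)$ that is $\LDMDS(L)$ for every $L\ge1$.
\end{theorem}

\begin{proof}
Order monomials lexicographically. After a change of basis, the $p_i$ are monic with leading monomials $X^{d_1}<\dots<X^{d_k}$. Consider polynomials $f=\sum_ib_ip_i$ with $b_i\in\F[\alpha_1,\dots,\alpha_n]$. Redefine $\len(f)$ as the largest $i$ with $b_i\ne0$, keeping $\len(0)=0$. In the induction, let $\alpha_n^e$ be the largest monomial in the tuple $\alpha_n$ that occurs in $S$.

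If $\len(f)=i\ge1$, the coefficient of $\alpha_n^{e+d_i}$ in $f(\alpha_n)$ is $\bar b_i$. So Lemma~\ref{lem:lead} still holds. The only other facts about length used in the induction are that it is positive on nonzero polynomials and that $\len(f-g)\le\max(\len(f),\len(g))$. Hence Theorem~\ref{thm:agree} holds in this setting. Applied to $\{0,f\}$, it shows that the code has dimension $k$. All lengths are at most $k$, so the proof of Theorem~\ref{thm:main} carries over.
\end{proof}

\appendix

\section{Equivalence of Higher Order MDS Codes}\label{sec:equiv}

Nothing above depends on this appendix. Let $C$ be an $[n,k]$-code over a field $\F$, with $k\ge1$ and generator matrix $G$. Write $G_A$ for the span of the columns indexed by $A$. For a family of sets $A_i$, write $A_I=\bigcap_{i\in I}A_i$. Let $W$ be a $k\times n$ matrix of independent variables over $\F$.

\begin{definition}[\cite{BGM22,BGM23}]
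The code $C$ is $\MDS(\ell)$ if $\dim\bigcap_{i}G_{A_i}=\dim\bigcap_iW_{A_i}$ whenever $A_1,\dots,A_\ell\subseteq[n]$ have size at most $k$.

A \emph{generic zero pattern} is a list $Z_1,\dots,Z_k\subseteq[n]$ with $|Z_I|\le k-|I|$ for all nonempty $I\subseteq[k]$. The code $C$ is $\GZP(\ell)$ if it is MDS and, for each such list with at most $\ell$ distinct nonempty sets, it has a generator matrix whose $i$th row vanishes on $Z_i$ for all $i$.
\end{definition}

\begin{theorem}[\cite{BGM23}]\label{thm:equiv}
For $\ell\ge2$, the following conditions are equivalent, and the code generated by $W$ satisfies them.
\begin{enumerate}
\item[(a)] $C$ is $\MDS(\ell)$.
\item[(b)] $C^\perp$ is $\LDMDS(\le\ell-1)$.
\item[(c)] $C$ is $\GZP(\ell)$.
\item[(d)] For $1\le t\le\ell$ and $A_1,\dots,A_t\subseteq[n]$ of size at most $k$,
\[
\dim\bigcap_{i=1}^tG_{A_i}=\max_{\cP}\Big(\sum_{B\in\cP}|A_B|-(|\cP|-1)k\Big),
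\]
where $\cP$ ranges over the partitions of $[t]$.
\end{enumerate}
\end{theorem}

The proof groups equal error vectors as in~\cite{BGM23}, passes to a minimal dense set as in~\cite{AGL24}, and contracts it as in~\cite{Lov18}. Formula \eqref{eq:dual} below has the form of a Dilworth truncation; see~\cite{Lov77}. In place of the generalized Hall theorem, we quote Rado's theorem~\cite{Rad42}: finite-dimensional subspaces $V_1,\dots,V_k$ of a vector space contain linearly independent vectors $v_i\in V_i$ if and only if $\dim\sum_{i\in I}V_i\ge|I|$ for all $I\subseteq[k]$.

\begin{proof}
Since $G$ is a parity check matrix of $C^\perp$, condition (b) says that there are no distinct $u_1,\dots,u_s\in\F^n$, with $2\le s\le\ell$, such that
\begin{equation}\label{eq:bad}
Gu_1=\dots=Gu_s\qquad\text{and}\qquad\sum_{i=1}^s\wt(u_i)\le(s-1)k .
\end{equation}
Each condition forces $C$ to be MDS: take equal sets in (a), $s=2$ and $u_2=0$ in (b), and $t=1$ in (d). So assume that $C$ is MDS. Put $U_A=G_A^\perp\subseteq\F^k$, which has dimension $k-|A|$ when $|A|\le k$. With $r(I)=k-|A_I|$ and $r_i=k-|A_i|$, the formula in (d) reads
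\begin{equation}\label{eq:dual}
\dim\sum_{i=1}^tU_{A_i}=\min_{\cP}\sum_{B\in\cP}r(B).
\end{equation}
Here $\le$ holds for every MDS code, because $U_{A_i}\subseteq U_{A_B}$ for $i\in B$. Call $I$ \emph{dense} if $|I|\ge2$ and $\sum_{i\in I}r_i\ge r(I)$. An inclusion-minimal dense set $I$ satisfies
\begin{equation}\label{eq:sparse}
\sum_{i\in B}r_i\le r(B)\qquad\text{for }\emptyset\ne B\subsetneq I .
\end{equation}

\medskip\noindent\textbf{(b) implies (d).}
We prove $\ge$ in \eqref{eq:dual} by induction on $t+\sum_i|A_i|$. The case $t=1$ is clear, so let $t\ge2$.

Suppose there is a dense set, and let $I$ be a minimal one. We show that $\bigcap_{i\in I}G_{A_i}=G_{A_I}$. Let $z=Gu_i$ with $\supp(u_i)\subseteq A_i$ for all $i\in I$. Subtracting the same vector supported on $A_I$ from every $u_i$ changes $z$ by an element of $G_{A_I}$. So we may assume that one $u_i$ vanishes on $A_I$. Let $\cP$ partition $I$ according to the vector $u_i$. The vector of a block $B$ is supported on $A_B$. If $|\cP|\ge2$, then by \eqref{eq:sparse} and density these distinct vectors have total weight at most
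\[
\sum_{B\in\cP}(k-r(B))-|A_I|\le|\cP|k-r(I)-|A_I|=(|\cP|-1)k,
\]
contrary to (b). Hence $|\cP|=1$ and $z\in G_{A_I}$. We can now replace the sets $A_i$, $i\in I$, by the single set $A_I$. This preserves the left side of \eqref{eq:dual} and does not decrease the right side, so induction applies.

Suppose there is no dense set. Then $A_1\neq\emptyset$, since otherwise $\{1,2\}$ would be dense. After deleting one element of $A_1$, we still have $\sum_{i\in B}r_i\le r(B)$ for every nonempty $B$. So the partition into singletons attains the minimum for the new family, and by induction its spaces $U_{A_i}$ form a direct sum. The original spaces are contained in these, so their sum is also direct. This gives $\ge$ in \eqref{eq:dual}.

\medskip\noindent\textbf{(d) implies (c).}
Let $Z_1,\dots,Z_k$ be a generic zero pattern with at most $\ell$ distinct nonempty sets, and let $\emptyset\ne I\subseteq[k]$. If $Z_i=\emptyset$ for some $i\in I$, then $\sum_{i\in I}U_{Z_i}=\F^k$. Otherwise, apply \eqref{eq:dual} to the distinct sets among the $Z_i$, $i\in I$. This yields a partition $\cP$ of $I$ with
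\[
\dim\sum_{i\in I}U_{Z_i}=\sum_{B\in\cP}(k-|Z_B|)\ge|I|.
\]
Rado's theorem gives independent $v_i\in U_{Z_i}$, and the rows $v_i^\top G$ form the required generator matrix.

\medskip\noindent\textbf{(c) implies (b).}
Suppose distinct $u_1,\dots,u_s$ satisfy \eqref{eq:bad}. Put $A_i=\supp(u_i)$, and define $r$ as before, allowing negative values. Then $[s]$ is dense; let $I$ be a minimal dense set. By density and \eqref{eq:sparse}, every $i\in I$ has $r_i\ge r(I)-r(I\setminus\{i\})\ge0$. Thus $|A_i|\le k$ for $i\in I$, and $r(I)\ge0$.

Choose integers $0\le\delta_i\le r_i$ with $\sum_{i\in I}\delta_i=r(I)$. By \eqref{eq:sparse}, taking $\delta_i$ copies of $A_i$ for $i\in I$, together with $k-r(I)$ empty sets, gives a generic zero pattern. So (c) yields $\dim\sum_{i\in I}U_{A_i}\ge r(I)=\dim U_{A_I}$, and therefore $\bigcap_{i\in I}G_{A_i}=G_{A_I}$. The common vector $Gu_i$ thus equals $Gu$ for some $u$ supported on $A_I$. The columns indexed by $A_i$ are independent, so $u_i=u$ for all $i\in I$. This contradicts distinctness.

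\medskip\noindent\textbf{(a) is equivalent to (d).}
Since sets may be repeated in (a), it suffices to show that $W$ satisfies (d). Let $H$ be a $k\times n$ parity check matrix of the generic $[n,n-k]$-Reed-Solomon code, or the identity matrix if $k=n$. By Theorem~\ref{thm:main}, the code generated by $H$ satisfies (b), and hence (d). For any MDS matrix $G$, the intersection in (d) is isomorphic to the solution space of
\[
Gu_1=\dots=Gu_t,\qquad\supp(u_i)\subseteq A_i .
\]
Its dimension cannot drop when $W$ is specialized to $H$. So $\dim\bigcap_iW_{A_i}$ is at most the maximum in (d). The reverse inequality holds because $W$ is MDS.
\end{proof}

\begin{corollary}[GM-MDS, generic form~\cite{Lov18,YH18}]
Generic Reed-Solomon codes are $\GZP(\ell)$ for every $\ell$.
\end{corollary}

\begin{proof}
If $k=n$, condition (b) is vacuous. If $k<n$, the dual of the generic $[n,k]$-Reed-Solomon code is the generic $[n,n-k]$-Reed-Solomon code with its coordinates multiplied by nonzero scalars~\cite[Chapter~10]{MS77}. Scaling preserves Hamming distance, so (b) holds by Theorem~\ref{thm:main}. Now apply Theorem~\ref{thm:equiv}.
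\end{proof}

\end{document}
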